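\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,mathpartir,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sys}{\textsf{HOARe}$^2$\xspace}
\newcommand{\sem}[2]{\llbracket #2\rrbracket_{#1}}
\newcommand{\rel}[2]{\llparenthesis #2\rrparenthesis_{#1}}
\newcommand{\both}[2]{\langle #2\rangle_{#1}}
\newcommand{\lf}[1]{#1_{\triangleleft}}
\newcommand{\rg}[1]{#1_{\triangleright}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\Cp}{\mathfrak{C}}
\newcommand{\Lift}{\mathcal{L}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\kw}[1]{\mathtt{#1}}
\newcommand{\rn}[1]{\textsc{#1}}
\newcommand{\core}{\widetilde{\tau}}
\newcommand{\lst}[1]{#1\;\kw{list}}
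\newcommand{\refine}[3]{\{#1::#2\mid #3\}}
\newcommand{\dprod}[3]{\Pi(#1::#2).\,#3}
\newcommand{\ret}[2]{\kw{unit}_{\mathrm{#1}}\,#2}
\newcommand{\bind}[4]{\kw{bind}_{\mathrm{#1}}\ #2=#3\ \kw{in}\ #4}
\newcommand{\match}[3]{\kw{case}\ #1\ [\kw{nil}\Rightarrow #2\mid\kw{cons}(x,y)\Rightarrow #3]}
\newcommand{\Inh}{\textup{(Inh)}\xspace}
\newcommand{\Adm}{\textup{(Adm)}\xspace}

\title{A Short Soundness Proof for Approximate Relational\\
Refinement Types, with Corrected Recursion Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Relational refinement types} describe two runs of a program at once. The
system \sys of Barthe, Gaboardi, Gallego Arias, Hsu, Roth and Strub uses them to
certify differential privacy and incentive properties of higher-order programs.
Its soundness theorem was originally checked in Coq, with the probabilistic facts
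taken as axioms.

We give a short, self-contained proof. The rule for probabilistic sequencing comes
down to one inequality between numbers, and both rules for recursion come down to
one iteration argument.

The published statement needs a correction: we give a counterexample to each
recursion rule and add a side condition to each. Terminating recursion needs an
inhabited type, which a syntactic termination guard does not ensure but every
valid instance has. General recursion needs a result type closed under limits,
which is automatic when data or distributions are returned. With these conditions
we prove soundness and its privacy corollary for all derivations whose expressions
have denotations, under any guard that gives each call a finite recursion depth.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many guarantees about an algorithm compare two of its executions. Differential
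privacy~\cite{DMNS06} compares the outputs on neighboring databases, and
truthfulness compares the payoff of an honest bid with that of a dishonest one.
The type system \sys~\cite{HOARe2} proves such guarantees by reading each type as
a binary relation. Its main result is the \emph{soundness theorem}
\cite[Theorem~3.1]{HOARe2}: if $\G\vdash e_1\sim e_2::T$ is derivable, then the
denotations of $e_1$ and $e_2$ are related by $T$ under every valuation that
satisfies $\G$.

Anyone who relies on a typing derivation relies on this theorem, so it should have
a proof that can be checked by hand. Two parts of the system stand in the way.
First, the probabilistic types are interpreted by an \emph{approximate lifting},
and one must show that its two error parameters add under sequencing. The Coq
proof reported in~\cite{HOARe2} axiomatizes the lifting. Second, there are two
forms of recursion, and types may contain arbitrary assertions about functions. A
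later soundness proof, by translation into a relational logic~\cite{RHOL}, treats
only pure terminating programs.

\paragraph*{Contributions}
We prove soundness directly, with both monads, both forms of recursion and
refinements at every type.
\begin{itemize}
\item We show that the theorem is false for the rules exactly as printed
  (\S\ref{sec:aside}). The rule for terminating recursion, with a syntactic guard,
  can give a program an empty type. The rule for general recursion can fail when
  the result is a refined partial function. We add one side condition to each
  rule. The first excludes no valid instance. The second holds automatically
  unless the returned value carries a refinement of a partial computation or
  partial function.
\item We prove that the lifting composes by summing a single numerical inequality
  (Lemma~\ref{lem:bind}). No second characterization of the lifting, theory of
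  divergences or flow theorem is needed.
\item We prove soundness of the corrected system, and deduce the privacy guarantee
  (Theorem~\ref{thm:sound} and Corollary~\ref{cor:dp}). We assume that the
  expressions in the derivation have denotations, and that the termination guard,
  which~\cite{HOARe2} leaves open, gives each call a finite recursion depth. The
  proof uses no auxiliary logic and no normal form for types, and it handles the
  two recursion rules together.
\end{itemize}
The proof follows the usual pattern of logical relations, and the ingredients of
Lemma~\ref{lem:bind} come from earlier work, notably Sato's~\cite{Sato16}. We
recall the system in \S\ref{sec:system} and give the whole proof in
\S\ref{sec:sound}. Sources and comparisons are in \S\ref{sec:related}, and open
points in \S\ref{sec:future}.

\section{Soundness, informally}\label{sec:informal}

A relational type denotes a set of pairs. The type $\refine{x}{T}{\phi}$ keeps the
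pairs $(\lf x,\rg x)$ of $T$ that satisfy $\phi$, and a function type contains the
pairs of functions that send related arguments to related results. The partiality
type $\Cp[T]$ adds the pair $(\bot,\bot)$ of diverging computations. The
probabilistic type $\M_{\epsilon,\delta}[T]$ relates two distributions when some
\emph{witness} measure, supported on $T$, has marginals close to them. Most typing
rules restate one of these definitions. The exceptions are probabilistic
sequencing and recursion.

For sequencing, we mix the witnesses of the second step according to the witness
of the first. Each marginal of the mixture can be checked without reference to the
other, and the check splits into one inequality for each intermediate value.

For recursion, the premise of either rule says that the body of the definition,
seen as a functional $F$, maps the function type $A$ into itself. So if $g$ is any
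element of $A$, all of $g,F(g),F^2(g),\dots$ lie in $A$. At a fixed argument, these
iterates eventually equal the value of a terminating function, whatever $g$ is.
For general recursion we start from $\bot$, and they converge to the value. The
argument thus needs a starting point in the first case and closure under limits in
the second.

\subsection{An aside on recursion and refinement types}\label{sec:aside}

The rules printed in~\cite{HOARe2} ask for neither property. They are the rules of
Figures~\ref{fig:sub} and~\ref{fig:typing} without the premises \Inh and \Adm. The
following examples concern those printed rules; we make no claim about the Coq
development or the type-checker.

\paragraph*{An empty type}
Let $A=\N\to\refine{y}{\N}{\mathsf{false}}$. No valuation satisfies $f::A$, so in
the environment $f::A,\,x::\N$ the rule \rn{Sub-Right} derives
$\N\preceq\refine{y}{\N}{\mathsf{false}}$. Hence $f::A\vdash\lambda x.\,x::A$, and
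\rn{LetRecSN} concludes
\[
  \vdash \kw{letrec}^{\downarrow}\ f\ x=x\ ::\ A .
\]
The definition makes no recursive call, so it passes any guard that only inspects
recursive calls. But $A$ is empty.

\paragraph*{A property lost in the limit}
Write $\bullet$ for the unit type, and put
\[
  S=\refine{n}{\N}{\lf n=\rg n}\to\Cp[\bullet],\qquad
  A=\bullet\to\Cp\bigl[\refine{s}{S}{\exists(n:\N).\ \lf s\,n\neq\ret{C}{()}}\bigr].
\]
Identify a function $\N\to\Cp[\bullet]$ with the set of arguments on which it
converges; then $S$ denotes equality of sets. A value of the simple type underlying
$A$ is either $\bot$ or a set, with sets ordered by inclusion, and $A$ consists of
the pairs $(a,a)$ with $a\neq\N$. The rules \rn{Var}, \rn{App}, \rn{Abs} and
\rn{LetRec} give
\[
  h::A\to A\ \vdash\ \kw{letrec}\ f\ x=h\,f\,x\ ::\ A .
\]
Interpret $h$ on both sides by the continuous map $H$ with $H(\bot)=\emptyset$ and
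$H(X)=\{0\}\cup(X+1)$. This satisfies $h::A\to A$, because $n\notin X$ implies
$n+1\notin H(X)$. However, $H^{n+1}(\bot)=\{0,\dots,n-1\}$, so the recursive
definition denotes $\N$ and the judgment is false.

\section{The \sys System}\label{sec:system}

The definitions in this section are those of Barthe et al.~\cite{HOARe2}, except
where we say otherwise.

\subsection{Expressions and types}

Expressions, simple types and relational types are given by
\begin{align*}
e ::={}& x\mid c\mid\kw{cons}(e,e)\mid e\,e\mid\lambda x.\,e
   \mid\kw{let}\ x=e\ \kw{in}\ e\mid\kw{if}\ e\ \kw{then}\ e\ \kw{else}\ e\\
 \mid{}&\match{e}{e}{e}\mid\kw{letrec}\ f\ x=e\mid\kw{letrec}^{\downarrow}\ f\ x=e\\
 \mid{}&\ret{C}{e}\mid\bind{C}{x}{e}{e}\mid\ret{M}{e}\mid\bind{M}{x}{e}{e},\\
\tau,\sigma ::={}&\core\mid\M[\tau]\mid\Cp[\tau]\mid\tau\to\sigma,\\
T,U ::={}&\core\mid\M_{\epsilon,\delta}[T]\mid\Cp[T]\mid\dprod{x}{T}{U}
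   \mid\refine{x}{T}{\phi}.
\end{align*}
The \emph{core types} $\core$ are the unit type, booleans, numeric types and lists
over core types, and $c$ ranges over their constants. We write $T\to U$ for a
non-dependent product. Erasing refinements and indices from $T$ leaves a simple
type $|T|$.

A variable bound by $x::T$ has two instances, $\lf x$ and $\rg x$. The indices
$\epsilon,\delta$ are expressions over such instances, with values in $[0,\infty]$.
An assertion $\phi$ is built from equalities and inequalities between expressions,
using connectives and quantifiers over $x:\tau$ or $x::T$. We write $\lf e$ and
$\rg e$ for $e$ with its free variables replaced by their left or right instances.
In a type or assertion, the substitution $\{x\mapsto e\}$ replaces $\lf x$ by
$\lf e$ and $\rg x$ by $\rg e$.

\subsection{Standard semantics}\label{sec:semantics}

Call $\Cp[\tau]$ \emph{pointed}, and call $\tau\to\sigma$ pointed if $\sigma$ is.
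All other simple types are \emph{discrete}, and are ordered by equality. A core
type denotes the evident set, $\sem{}{\M[\tau]}$ is the set of countably supported
probability distributions on $\sem{}{\tau}$, and $\sem{}{\Cp[\tau]}$ is
$\sem{}{\tau}$ with a new least element $\bot$. The set $\sem{}{\tau\to\sigma}$
consists of the continuous functions, ordered pointwise, if $\sigma$ is pointed,
and of all functions otherwise.

Expressions are simply typed in the usual way, with the result of $\kw{letrec}$ in
some $\Cp[\sigma]$. The denotation $\sem{\rho}{e}$ under a valuation $\rho$ is the
usual one for variables, data, functions, $\kw{let}$ and branching. The two units
denote the inclusion into $\sem{}{\Cp[\tau]}$ and the point mass. With
$k=\sem{\rho}{\lambda x.\,e'}$, the two binds denote
\[
\sem{\rho}{\bind{C}{x}{e}{e'}}=
 \begin{cases}\bot&\text{if }\sem{\rho}{e}=\bot,\\
   k(\sem{\rho}{e})&\text{otherwise,}\end{cases}
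\qquad
\sem{\rho}{\bind{M}{x}{e}{e'}}=\sem{\rho}{e}\star k,
\]
where $\mu\star k=\sum_a\mu(a)\,k(a)$.

Let $F=\sem{\rho}{\lambda f.\,\lambda x.\,e}$. Then $\kw{letrec}\ f\ x=e$ denotes
the least fixed point $\bigsqcup_nF^n(\bot)$. The form
$\kw{letrec}^{\downarrow}\ f\ x=e$ must pass a termination guard. Barthe et al.\ do
not fix the guard, and they interpret this form too as the union of its finite
unfoldings. Accordingly, we allow any guard that ensures \emph{finite depth}: the
definition denotes a fixed point $r$ of $F$ such that, for every function $g$ and
argument $d$,
\begin{equation}\label{eq:guard}
  F^n(g)(d)=r(d)\qquad\text{for all sufficiently large }n .
\end{equation}
For example, if recursive calls decrease a size in $\N$, then any $n$ greater than
the size of $d$ will do.

The soundness statement presupposes that expressions have denotations. We say that
an expression \emph{denotes} if these equations give it, and each of its
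subexpressions, a value of the right type under every valuation.\footnote{Barthe et
al.\ assert this of all simply typed expressions. We do not use that assertion,
which needs a qualification: if $h:\Cp[\N]\to\N$ is not monotone, then
$\lambda z.\,\ret{C}{(h\,z)}$ is not continuous. No such problem arises when the
discrete types that occur are built from discrete types only. The model is then the
ordinary one of cpos and continuous maps~\cite{Winskel}, with the probabilistic
operations acting on discrete cpos.}

\subsection{Refinement typing}

A \emph{sub-distribution} is a countably supported measure of mass at most $1$. We
write $\pi_1w$ and $\pi_2w$ for the marginals of a sub-distribution $w$ on pairs,
and we use the convention $\infty\cdot0=0$.

\begin{definition}[Lifting~\cite{BKOZ}]\label{def:lift}
Let $R\subseteq X_1\times X_2$. A pair of distributions $(\mu_1,\mu_2)$ belongs to
$\Lift_{\epsilon,\delta}(R)$ if there is a nonzero sub-distribution $w$ supported
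in $R$, called a \emph{witness}, such that
\begin{equation}\label{eq:lift}
  \pi_iw(E)\ \le\ \mu_i(E)\ \le\ \exp(\epsilon)\,\pi_iw(E)+\delta
  \qquad(i=1,2,\quad E\subseteq X_i).
\end{equation}
\end{definition}

Barthe et al.\ call the witness a distribution. Mass exactly $1$ would force
$\pi_iw=\mu_i$ and make the indices irrelevant, so we allow smaller mass, as
in~\cite{BKOZ}. That $w$ is nonzero follows from~\eqref{eq:lift} when $\delta<1$.
The other readings are covered in \S\ref{sec:variants}.

A relational valuation $\theta$ gives each relational variable $x$ a pair
$\theta(x)$, the values of $\lf x$ and $\rg x$. Its components are ordinary
valuations $\theta_1,\theta_2$, and we put
$\both{\theta}{e}=(\sem{\theta_1}{e},\sem{\theta_2}{e})$. \emph{Pairs of functions
act on pairs componentwise.}

\begin{definition}[Interpretation of types]\label{def:types}
The relation $\rel{\theta}{T}\subseteq\sem{}{|T|}^2$ is defined by
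\begin{align*}
\rel{\theta}{\core}&=\sem{}{\core}^2,\\
\rel{\theta}{\refine{x}{T}{\phi}}
  &=\{d\in\rel{\theta}{T}\mid\phi\text{ holds at }\theta[x\mapsto d]\},\\
\rel{\theta}{\dprod{x}{T}{U}}
  &=\{g\mid g(d)\in\rel{\theta[x\mapsto d]}{U}\text{ for all }d\in\rel{\theta}{T}\},\\
\rel{\theta}{\Cp[T]}&=\rel{\theta}{T}\cup\{(\bot,\bot)\},\\
\rel{\theta}{\M_{\epsilon,\delta}[T]}&=\Lift_{\epsilon,\delta}(\rel{\theta}{T}),
\end{align*}
with the indices evaluated at $\theta$. Assertions have their classical meaning,
where $x:\tau$ ranges over $\sem{}{\tau}$ and $x::T$ over $\rel{\theta}{T}$.
\end{definition}

An environment $\G$ is a list of bindings $x::T$ and assumptions $\{\phi\}$. We
write $\theta\models\G$ if $\theta(x)\in\rel{\theta}{T}$ for each binding and each
assumption holds at $\theta$. We write $\G\models\phi$ if $\phi$ holds at every
$\theta\models\G$.

\begin{figure}[t]
\small
\begin{mathpar}
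\inferrule*[left=Sub-Refl]{ }{\G\vdash T\preceq T}
\and
\inferrule*[left=Sub-Trans]{\G\vdash T\preceq U\\ \G\vdash U\preceq V}
  {\G\vdash T\preceq V}
\and
\inferrule*[left=Sub-List]{\G\vdash T\preceq U}{\G\vdash\lst{T}\preceq\lst{U}}
\and
\inferrule*[left=Sub-C]{\G\vdash T\preceq U}{\G\vdash\Cp[T]\preceq\Cp[U]}
\and
\inferrule*[left=Sub-Left]{ }{\G\vdash\refine{x}{T}{\phi}\preceq T}
\and
\inferrule*[left=Sub-Right]{\G\vdash T\preceq U\\ \G,x::T\models\phi}
  {\G\vdash T\preceq\refine{x}{U}{\phi}}
\and
\inferrule*[left=Sub-M]{\G\vdash T\preceq U\\
   \G,x::T\models\epsilon\le\epsilon'<\infty\wedge\delta\le\delta'<\infty}
  {\G\vdash\M_{\epsilon,\delta}[T]\preceq\M_{\epsilon',\delta'}[U]}
\and
\inferrule*[left=Sub-Prod]{\G\vdash T'\preceq T\\ \G,x::T'\vdash U\preceq U'}
  {\G\vdash\dprod{x}{T}{U}\preceq\dprod{x}{T'}{U'}}
\end{mathpar}
\caption{Subtyping}\label{fig:sub}
\end{figure}

\begin{figure}[t]
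\small
\begin{mathpar}
\inferrule*[left=Var]{(x::T)\in\G}{\G\vdash x::T}
\and
\inferrule*[left=Abs]{\G,x::T\vdash e::U}{\G\vdash\lambda x.\,e::\dprod{x}{T}{U}}
\and
\inferrule*[left=App]{\G\vdash e::\dprod{x}{T}{U}\\ \G\vdash e'::T}
  {\G\vdash e\,e'::U\{x\mapsto e'\}}
\and
\inferrule*[left=Sub]{\G\vdash e::T\\ \G\vdash T\preceq U}{\G\vdash e::U}
\and
\inferrule*[left=LetRecSN]{A=\dprod{x}{T}{U}\\ \G,f::A\vdash\lambda x.\,e::A\\
   \text{guard}\\ \text{(Inh)}}
  {\G\vdash\kw{letrec}^{\downarrow}\ f\ x=e::A}
\and
\inferrule*[left=LetRec]{A=\dprod{x}{T}{\Cp[U]}\\ \G,f::A\vdash\lambda x.\,e::A\\
   \text{(Adm)}}
  {\G\vdash\kw{letrec}\ f\ x=e::A}
\and
\inferrule*[left=UnitC]{\G\vdash e::T}{\G\vdash\ret{C}{e}::\Cp[T]}
\and
\inferrule*[left=BindC]{\G\vdash e::\Cp[T]\\ \G,x::T\vdash e'::\Cp[U]}
  {\G\vdash\bind{C}{x}{e}{e'}::\Cp[U]}
\and
\inferrule*[left=UnitM]{\G\vdash e::T}{\G\vdash\ret{M}{e}::\M_{\epsilon,\delta}[T]}
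\and
\inferrule*[left=BindM]{\G\vdash e::\M_{\epsilon,\delta}[T]\\
   \G,x::T\vdash e'::\M_{\epsilon',\delta'}[U]}
  {\G\vdash\bind{M}{x}{e}{e'}::\M_{\epsilon+\epsilon',\delta+\delta'}[U]}
\and
\inferrule*[left=Case]{\G\vdash e::\lst{\core}\\
   \G\models(\lf e=\kw{nil})\Leftrightarrow(\rg e=\kw{nil})\\ \G\vdash e_1::T\\\\
   \G,x::\core,y::\lst{\core},
   \{\lf e=\kw{cons}(\lf x,\lf y)\wedge\rg e=\kw{cons}(\rg x,\rg y)\}\vdash e_2::T}
  {\G\vdash\match{e}{e_1}{e_2}::T}
\and
\inferrule*[left=ACase]{\G,\{\lf e=\kw{nil}\}\vdash e_1\sim e'::T\\\\
   \G,x::\core,y::\lst{\core},\{\lf e=\kw{cons}(\lf x,\lf y)\}\vdash e_2\sim e'::T}
  {\G\vdash\match{e}{e_1}{e_2}\sim e'::T}
\and
\inferrule*[left=ARedLeft]{e_1\to e_1'\\ \G\vdash e_1\sim e_2::T}
  {\G\vdash e_1'\sim e_2::T}
\end{mathpar}
\caption{Typing. The premises (Inh) and (Adm) are our additions.}\label{fig:typing}
\end{figure}

Figures~\ref{fig:sub} and~\ref{fig:typing} contain all the relational rules printed
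in~\cite{HOARe2}. The judgment $\G\vdash e::T$ abbreviates $\G\vdash e\sim e::T$.
We leave well-formedness premises implicit: everything is simply typed and well
scoped, and bound variables are fresh. In particular, the variables bound by a bind
or a case do not occur in its result type, and $f$ does not occur in $A$.

The reduction $\to$ is not spelled out in~\cite{HOARe2}. We take the contextual
closure of $\beta$, $\kw{let}$, branching on a constructor, binding a unit, and
unfolding a recursive definition. Any relation that preserves denotations would
serve.

Call a relation \emph{closed} if it contains the supremum of each of its increasing
sequences. The two new premises are:
\begin{description}
\item[(Inh)] $\rel{\theta}{A}\neq\emptyset$ for every $\theta\models\G$.
\item[(Adm)] $\rel{\theta}{\Cp[U]}$ is closed for every $\theta\models\G,x::T$.
\end{description}

Condition \Inh holds whenever the conclusion of \rn{LetRecSN} is true. So any guard
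under which the original theorem holds already enforces it.

Condition \Adm can usually be read off the type. A type with discrete erasure is
closed, since its increasing sequences are constant. If $V$ is closed under all
valuations, then so is $\Cp[V]$, since an increasing sequence in it either stays at
$(\bot,\bot)$ or eventually lies in $V$. So is $\dprod{x}{T}{V}$ for any $T$, since
suprema are pointwise. Thus \Adm can fail only if $U$ has a refinement of a pointed
type in result position. The one case study in~\cite{HOARe2} that uses the
partiality monad, the binary counter, returns a distribution and so satisfies it.

\section{Soundness}\label{sec:sound}

\subsection{Two lemmas}

The first lemma is the routine one about variables.

\begin{lemma}[Substitution]\label{lem:subst}
Suppose that all expressions involved denote. The meaning of an expression,
assertion or type depends only on the values of its free variables, and
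substituting an expression for a variable has the same effect as assigning its
denotation to that variable. In particular:
\begin{enumerate}
\item if $\theta\models\G$ and $d\in\rel{\theta}{T}$, then
  $\theta[x\mapsto d]\models\G,x::T$;
\item $\rel{\theta}{U\{x\mapsto e\}}=\rel{\theta[x\mapsto\both{\theta}{e}]}{U}$;
\item if $e\to e'$, then $\sem{\rho}{e}=\sem{\rho}{e'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both general claims follow by structural induction. They are immediate for
variables. Every other semantic clause uses the valuation only to interpret
subphrases, possibly after extending it at fresh bound variables. Items 1 and 2 are
instances of these claims. For item 3, substitution turns each reduction step into
the defining equation of the construct reduced, or into $F(r)=r$ for an unfolding.
\end{proof}

The second lemma contains the probabilistic work. We write $t^+=\max(t,0)$.

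\begin{lemma}[Composition]\label{lem:bind}
Let $(\mu_1,\mu_2)\in\Lift_{\epsilon,\delta}(R)$, and let $k_1,k_2$ be
distribution-valued maps with $(k_1(a),k_2(b))\in\Lift_{\epsilon',\delta'}(S)$ for
all $(a,b)\in R$. Then
\[
  (\mu_1\star k_1,\ \mu_2\star k_2)\in\Lift_{\epsilon+\epsilon',\delta+\delta'}(S).
\]
\end{lemma}

\begin{proof}
Take a witness $w$ for $(\mu_1,\mu_2)$ and, for each $(a,b)$ in its support, a
witness $w_{ab}$ for $(k_1(a),k_2(b))$. The mixture $v=\sum_{a,b}w(a,b)\,w_{ab}$ is
a nonzero sub-distribution supported in $S$. By symmetry, it suffices to
check~\eqref{eq:lift} for its first marginal.

Put $\alpha=\exp(\epsilon)$ and $\alpha'=\exp(\epsilon')$. Fix an event $E$, and
consider the following functions of $a$:
\[
  m=\mu_1(a),\qquad n=\pi_1w(a),\qquad p=k_1(a)(E),\qquad
  q=\sum_b w(a,b)\,\pi_1w_{ab}(E).
\]
Condition~\eqref{eq:lift} for $w$ gives $n\le m$. Applied to the event
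$\{a\mid m>\alpha n\}$, it also gives $\sum_a(m-\alpha n)^+\le\delta$.
Condition~\eqref{eq:lift} for $w_{ab}$, multiplied by $w(a,b)$ and summed over $b$,
gives $q\le np\le\alpha'q+n\delta'$. So $h=(p-\delta')^+$ satisfies $h\le1$ and
$nh\le\alpha'q$. Since $m\le\alpha n+(m-\alpha n)^+$, we obtain
\[
  q\ \le\ mp\ \le\ mh+m\delta'\ \le\ \alpha\alpha'q+(m-\alpha n)^++m\delta' .
\]
Summing over $a$ yields
$\pi_1v(E)\le(\mu_1\star k_1)(E)\le\alpha\alpha'\,\pi_1v(E)+\delta+\delta'$.
\end{proof}

\subsection{The theorem}

\begin{theorem}[Soundness]\label{thm:sound}
Consider the rules of Figures~\ref{fig:sub} and~\ref{fig:typing}, including \Inh
and \Adm, with a guard that ensures finite depth. For every derivation whose
expressions denote, and every $\theta\models\G$:
\begin{enumerate}
\item if it concludes $\G\vdash T\preceq U$, then
  $\rel{\theta}{T}\subseteq\rel{\theta}{U}$;
\item if it concludes $\G\vdash e_1\sim e_2::T$, then
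  $(\sem{\theta_1}{e_1},\sem{\theta_2}{e_2})\in\rel{\theta}{T}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use induction on the derivation, for all $\theta$ at once. Write $\theta[d]$ for
$\theta[x\mapsto d]$. By Lemma~\ref{lem:subst}(1), a premise in the environment
$\G,x::T$ can be used at $\theta[d]$ for every $d\in\rel{\theta}{T}$.

\medskip\noindent\emph{Subtyping.}
Every rule relates types with the same erasure. Lists are formed only over core
types, so the two sides of \rn{Sub-List} are equal. The cases \rn{Sub-Refl},
\rn{Sub-Trans}, \rn{Sub-C} and \rn{Sub-Left} are immediate from
Definition~\ref{def:types}. For \rn{Sub-Right}, each $d\in\rel{\theta}{T}$ lies in
$\rel{\theta}{U}$ by the first premise, and $\phi$ holds at $\theta[d]$ by the
second. For \rn{Sub-Prod}, let $g$ lie in the left type and $d\in\rel{\theta}{T'}$.
Then $d\in\rel{\theta}{T}$, so
$g(d)\in\rel{\theta[d]}{U}\subseteq\rel{\theta[d]}{U'}$.

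For \rn{Sub-M}, let $w$ witness a pair in the left type. As $w\neq0$, there is some
$d\in\rel{\theta}{T}$, and the second premise at $\theta[d]$ gives
$\epsilon\le\epsilon'$ and $\delta\le\delta'$. Since
$\rel{\theta}{T}\subseteq\rel{\theta}{U}$, the same $w$ is a witness for the right
type.

\medskip\noindent\emph{Variables, functions and structural rules.}
\rn{Var} holds because $\theta\models\G$. For \rn{Abs}, the induction hypothesis
gives $\both{\theta}{\lambda x.\,e}(d)=\both{\theta[d]}{e}\in\rel{\theta[d]}{U}$ for
all $d\in\rel{\theta}{T}$. For \rn{App}, put $d=\both{\theta}{e'}\in\rel{\theta}{T}$.
Then $\both{\theta}{e\,e'}=\both{\theta}{e}(d)$ lies in $\rel{\theta[d]}{U}$, which
is $\rel{\theta}{U\{x\mapsto e'\}}$ by Lemma~\ref{lem:subst}(2). \rn{Sub} follows
from the two induction hypotheses, and \rn{ARedLeft} from Lemma~\ref{lem:subst}(3).

\medskip\noindent\emph{Branching.}
In \rn{Case}, the two lists $\both{\theta}{e}$ are both empty or both nonempty. If
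they are empty, use the premise for $e_1$ at $\theta$. Otherwise use the premise
for $e_2$, giving $x$ the pair of heads and $y$ the pair of tails. In \rn{ACase},
use the premise for $e_1$ if the left list is empty. Otherwise use the premise for
$e_2$, giving its head to both instances of $x$ and its tail to both instances of
$y$. A core type relates all pairs, so each of these valuations satisfies the
environment of its premise. In each case the premise is about the same pair of
values as the conclusion, and $T$ does not depend on $x$ or $y$.

\medskip\noindent\emph{Monads.}
\rn{UnitC} is the inclusion $\rel{\theta}{T}\subseteq\rel{\theta}{\Cp[T]}$. For
\rn{UnitM}, the point mass at $\both{\theta}{e}$ is a witness. For \rn{BindC}, put
$d=\both{\theta}{e}$. Either $d=(\bot,\bot)$ and the result is $(\bot,\bot)$, or
$d\in\rel{\theta}{T}$ and the result is
$\both{\theta[d]}{e'}\in\rel{\theta}{\Cp[U]}$. \rn{BindM} is Lemma~\ref{lem:bind}
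with $R=\rel{\theta}{T}$, $S=\rel{\theta}{U}$ and
$(k_1,k_2)=\both{\theta}{\lambda x.\,e'}$; recall that $U$, $\epsilon'$ and
$\delta'$ do not depend on $x$.

\medskip\noindent\emph{Recursion.}
In either rule, write $A=\dprod{x}{T}{V}$, let
$F=\both{\theta}{\lambda f.\,\lambda x.\,e}$, and let $r$ be the pair of functions
defined. The induction hypothesis says that $F$ maps $\rel{\theta}{A}$ into itself.
Choose $g\in\rel{\theta}{A}$: by \Inh for \rn{LetRecSN}, and as the pair of
constant functions $\bot$ for \rn{LetRec}. For every $d\in\rel{\theta}{T}$ we then
have
\[
  F^n(g)(d)\in\rel{\theta[d]}{V}\qquad\text{for all }n .
\]
For \rn{LetRecSN}, this sequence is eventually equal to $r(d)$, by~\eqref{eq:guard}
in each component. For \rn{LetRec}, it increases to $r(d)$, and the relation is
closed by \Adm. In both cases $r(d)\in\rel{\theta[d]}{V}$, so
$r\in\rel{\theta}{A}$.
\end{proof}

A map $K$ into distributions is \emph{$(\epsilon,\delta)$-differentially private}
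for an adjacency relation if $K(a)(E)\le\exp(\epsilon)\,K(b)(E)+\delta$ for all
adjacent $(a,b)$ and all events $E$.

\begin{corollary}[Differential privacy]\label{cor:dp}
Under the hypotheses of Theorem~\ref{thm:sound}, suppose that
\[
  \G\vdash e::T\to\M_{\epsilon,\delta}[\refine{y}{U}{\lf y=\rg y}],
\]
and let $\theta\models\G$ with $\theta_1=\theta_2$. Then $K=\sem{\theta_1}{e}$ is
$(\epsilon,\delta)$-differentially private for the adjacency relation
$\rel{\theta}{T}$.
\end{corollary}

\begin{proof}
For adjacent $(a,b)$, the theorem provides a witness $w$ for $(K(a),K(b))$ supported
on the diagonal. Thus $\pi_1w=\pi_2w$, and
$K(a)(E)\le\exp(\epsilon)\,\pi_2w(E)+\delta\le\exp(\epsilon)\,K(b)(E)+\delta$.
\end{proof}

The corollary in~\cite{HOARe2} corresponds to an empty $\G$ and
$T=\refine{x}{\sigma}{\Phi}$. A nonempty $\G$ can hold primitives such as a noise
mechanism, in which case $\theta\models\G$ says that they have their declared types.

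\subsection{Variants}\label{sec:variants}

Nothing above depends on the following remarks. They show that the proof also
covers other ways of settling the details of the system.

\paragraph*{Unprinted rules}
Barthe et al.\ present their typing rules as a selection. The evident companions
need no new argument. A $\kw{let}$ denotes an applied abstraction, conditionals are
treated like \rn{Case} and \rn{ACase} without bound variables, and constants and
constructors inhabit their core types. Right-hand rules are symmetric to left-hand
ones.

\paragraph*{Mass of the witness}
Point masses have mass $1$, and mixtures preserve this property. The proof is
therefore unchanged if witnesses must have mass $1$. If the zero witness is allowed,
only the case \rn{Sub-M} is affected, and it goes through once the unused binding
$x::T$ is deleted from its premise. That deletion is then needed: for empty $T$ the
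printed rule derives $\M_{0,1}[T]\preceq\M_{0,0}[T]$, where the left side would
relate all pairs and the right side none.

\paragraph*{Keeping the printed rule for general recursion}
One can drop \Adm by correcting the semantics instead. Redefine
$\rel{\theta}{\Cp[T]}$ as the least closed relation containing
$\rel{\theta}{T}\cup\{(\bot,\bot)\}$, and read $\models$ accordingly. Then \Adm
always holds. \rn{UnitC} and \rn{Sub-C} remain sound because closure enlarges sets
and preserves inclusions. In \rn{BindC}, the result is a continuous function of
$\both{\theta}{e}$, so the preimage of $\rel{\theta}{\Cp[U]}$ under this function is
closed. We showed that it contains $\rel{\theta}{T}\cup\{(\bot,\bot)\}$, so it
contains the closure. The other cases are unchanged.

\section{Related Work}\label{sec:related}

\paragraph*{Soundness of relational type systems}
The system, its interpretation and the soundness statement are due to Barthe et
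al.~\cite{HOARe2}. Induction on derivations against a type-indexed family of
relations is the standard method of logical relations~\cite{Plotkin}. The closest
later result we know is by Aguirre et al.~\cite{RHOL}. They obtain soundness of
relational refinement types for a pure terminating calculus by embedding them in a
relational logic, which they in turn embed in higher-order logic. Later logics add
probabilities through graded liftings over quasi-Borel spaces~\cite{ABGGKS}. These
frameworks have broader aims; for the present theorem, the translations and the
categorical semantics can be left out.

\paragraph*{Approximate liftings}
The lifting and its composition property originate with Barthe, K\"opf, Olmedo and
Zanella-B\'eguelin~\cite{BKOZ}, and mixing the witnesses is the standard
construction; see also~\cite{BO13,Hsu17} for liftings with two witnesses. The
truncation $(p-\delta')^+$ is the one used by Sato~\cite{Sato16}, and a similar
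truncation appears in the textbook proof of composition for differential
privacy~\cite[Appendix~B]{DR14}. Sato's lifting has no witnesses, and his argument
first recasts it in terms of pairs of test functions. Recovering witnesses from it
takes an approximate form of Strassen's theorem, proved by max-flow
min-cut~\cite{BEHSS}. Lemma~\ref{lem:bind} applies the truncation directly to one
marginal of the mixture, point by point, and so needs neither step.

\paragraph*{Recursion and refinements}
Condition \Adm is the classical admissibility hypothesis of fixed-point
induction~\cite{Winskel}. Kura~\cite{Kura} uses admissible predicates to interpret
recursion in refinement types. For terminating recursion, a common design assumes
the specification only at smaller arguments and argues by induction on a
size~\cite{RHOL,SystemFR}. The \sys rule assumes it at all arguments, which is why
\Inh is needed. We have not seen the two counterexamples of \S\ref{sec:aside}
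reported for this system.

\section{Future Directions}\label{sec:future}

Condition \Inh can be written as the assertion $\exists(f::A).\,\mathsf{true}$, and
it would be useful to know how often a solver can discharge it unaided. A second
question concerns programs that diverge with some probability. The estimate in
Lemma~\ref{lem:bind} uses only that masses are at most $1$, so it gives the same
indices for sub-distributions. A recursion rule for such programs would also need
closure of the lifting under limits, which we have not studied here.

\end{document}
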